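# The Minimum Leakage of Tag Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user who withholds tags publishes a subsequence of her tagging history. Earlier work determines how many tags to withhold in each category. We determine which ones, and how much information must still leak. The attacker knows the mechanism and sees the published tags in order, but not the positions of the gaps.

For a fixed number of categories, histories of length $N$ with profile $q$, and any prescribed suppression strategy $r$, the minimum maximal leakage is $NR(q,r)+O(\ln N)$. The function $R$ is explicit up to one scalar equation, and a polynomial-time mechanism attains the bound. For memoryless sources of known distribution, an online rule attains the optimal mutual information rate. For stationary ergodic sources with $R(q,r)>0$, we give a necessary and sufficient condition for the optimal rate to equal $R(q,r)$ minus the redundancy of the source. The condition holds at low suppression for every Markov chain with positive transitions. We find its exact range for binary symmetric chains under symmetric suppression.

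*Keywords:* information privacy, tag suppression, rate-distortion theory, subsequences

## 1. Introduction

Tagging services store what their users have annotated, and in what order. Such a record reveals general interests. It also reveals episodes, such as a sudden concern with an illness or a search for a new job. A user who trusts no intermediary and does not wish to submit false tags can still defend herself by leaving some tags out.

Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] formalized this defense. A user with profile $q$ removes from each category $a$ a fraction $r_a$ of all her tags. For a given total $\sigma=\sum_a r_a$, they find the strategy $r$ that maximizes the entropy of the apparent profile $(q-r)/(1-\sigma)$.

### 1.1. Apparent Profiles vs. Published Histories

The principle behind [1] is data minimization: reveal as little as possible. The entropy of a histogram, however, does not measure how much is revealed. Moreover, $r$ does not say which tags to remove. Two mechanisms with the same apparent profile may disclose different amounts of information about the history.

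We therefore ask for the least information disclosed by any mechanism that carries out a given $r$. This is a rate-distortion problem in which the reproduction must be a subsequence of the source. Input and output are not aligned, so the classical single-letter theorem does not apply. We show that the problem nevertheless has a single-letter solution.

### 1.2. Contribution and Plan of this Paper

Throughout, the number $n$ of categories is fixed and the gaps are hidden from the attacker.

1. **Individual histories.** For every profile and every strategy, we determine the minimum maximal leakage to within $2n\ln(N+1)$ nats (Theorem 5.6). No statistical assumption is made, and the mechanism removes exactly the prescribed number of tags from each category.
2. **Closed form.** We compute the leakage per tag, $R(q,r)$. For positive $q$, it vanishes if and only if the retained fractions $1-r_a/q_a$ sum to at most one (Theorem 5.2).
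3. **Online suppression.** For a memoryless source of known distribution, knowledge of future tags does not reduce the leakage rate. When $R(q,r)>0$, an optimal rule always publishes a repetition of the last published category and suppresses other tags at random (Corollary 5.8).
4. **Memory.** For a stationary ergodic source, the optimal rate lies between $R(q,r)$ and $R(q,r)$ minus the redundancy of the source. When $R(q,r)>0$, we characterize the sources that attain the lower value (Theorem 5.7).

Section 2 reviews related work. Section 3 describes the model and the mechanisms, and Sec. 4 formulates the trade-off. Section 5 contains the theorems and their proofs. Section 6 revisits the example of [1], and Sec. 7 concludes.

## 2. State of the Art

The optimization of apparent profiles was developed for query forgery in [2] and for tag suppression in [1]. Balsa, Troncoso and Diaz [3] stressed that obfuscation must be evaluated against attackers who know the mechanism. Suppression against such attackers has been studied for Markov streams in which designated states or records are sensitive [4, 5]. Its effect on differential privacy is examined in [6]. Our secret is the entire history, and our worst-case metric is the maximal leakage of Issa, Wagner and Kamath [7].

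When symbols are substituted rather than deleted, the analogous theory is classical. Erokhin [8] computed the Hamming rate-distortion function of a memoryless source, and the type-covering lemma [9] gives its counterpart for individual sequences. Wyner and Ziv [10] bounded the effect of memory. Gray [11] found a range of distortions in which the Shannon lower bound is tight for binary Markov sources. We obtain counterparts of these results for deletions. Our converse uses the link between prediction and rate-distortion theory found by Weissman and Merhav [12].

In coding theory, the closest problem is to cover all words of a given length by shorter subsequences. Kulkarni and Kiyavash [13] constructed fractional covers of this kind to bound deletion-correcting codes. Lenz, Rashtchian, Siegel and Yaakobi [14] came within a constant factor of the counting bound for any fixed number of deletions. Further bounds for insertion and deletion coverings appear in [15]. We know of no earlier solution for a linear number of deletions with arbitrary profiles and per-category budgets, or for sources with memory.

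We borrow two combinatorial ideas. The first is the greedy decomposition showing that all words of equal length have equally many supersequences of a given length [16]. The second is Björner's formula for the Möbius function of the subword order [17], of which identity (10) below is a weighted form. We prove the versions that we need.

## 3. A Model of Tag Suppression

### 3.1. Histories and Profiles

A *history* is a word $w$ of length $N$ over the categories $\{1,\dots,n\}$, with $n\geqslant2$. We write $|w|_a$ for the number of occurrences of $a$, and $\#w$ for the vector of these counts. The set of words with counts $c$ is $\mathcal T_c$, and their *profile* is $q=c/N$.

We write $y\preceq w$ when $y$ is a subsequence of $w$. Sums over $y\preceq w$ range over distinct words, including the empty one. A *run* is a maximal block of equal letters, and $\rho_a(y)$ is the number of runs of $a$ in $y$. The prefix of $w$ of length $t$ is $w^t$. For vectors $m$ and $d$ we put $m^d=\prod_a m_a^{d_a}$, with $0^0=1$. Logarithms are natural, $0\ln0=0$, and $h$ is the binary entropy function.

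### 3.2. Adversarial Model

A *mechanism* is a conditional distribution $M(y|w)$ supported on $y\preceq w$. It may inspect the whole history before deciding. The attacker knows $M$, $q$ and $r$, has unlimited computing power, and observes $y$. He does not observe which positions were suppressed, nor timestamps from which he could infer them.

### 3.3. Privacy Metric

For a random history $W$ with published version $Y$, we use the mutual information $I(W;Y)$. When no distribution is assumed, we use the maximal leakage

$$\mathcal L(M)=\ln\sum_y\max_w M(y|w).$$

Observing $Y$ multiplies the probability of guessing any function of $W$ by at most $e^{\mathcal L(M)}$. Furthermore, $I(W;Y)\leqslant\mathcal L(M)$ for every distribution of $W$ [7].

### 3.4. Mechanisms

Both of our mechanisms place *marks* on some positions of $w$. The category of a mark is the letter at its position. **A tag is published if and only if the last mark at or before it has its category.** Tags before the first mark are suppressed.

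**Repeat rule.** Mark each position of category $a$ independently with probability $u_a$. Equivalently, publish a tag if its category equals the last one published, and otherwise publish it with probability $u_a$. This rule is online.

**Sliding rule.** This rule suppresses exactly $d_a$ tags of each category $a$. To *advance* a mark of category $a$, move it to the next occurrence of $a$, provided that there is one before the next mark (or before the end of $w$, if no mark follows). Otherwise erase it.

1. Mark every position. Independently for each category, put its marks in a uniformly random order.
2. While some category $a$ has fewer than $d_a$ suppressed tags, take the least such $a$ and advance the first surviving mark in its order.
3. Publish according to the final marks.

## 4. Formulation of the Trade-Off between Leakage and Suppression

For integer vectors $0\leqslant d\leqslant c$, define

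$$L(c,d)=\min_M\mathcal L(M),$$

where $M$ ranges over the mechanisms from $\mathcal T_c$ to $\mathcal T_{c-d}$. The corresponding strategy in the sense of [1] is $r=d/N$.

Next, let $W$ consist of the first $N$ tags of a stationary ergodic source with word probabilities $P(w)$, marginal $q$ and entropy rate $\bar H$. The difference $H(q)-\bar H$ is the *redundancy* of the source. A sequence of mechanisms *implements* $r$ if $(\#W-\#Y)/N\to r$ in probability. Define

$$\mathcal R_P(r)=\inf\ \liminf_{N\to\infty}\frac1N I(W;Y),$$

with the infimum taken over all such sequences.

We shall express both quantities through a problem on single letters. For $0\leqslant r\leqslant q$, call a pair $(X,C)$ of random categories *feasible* if

$$X\sim q,\qquad \Pr(X=a,\ C\neq a)\leqslant r_a\quad\text{for all }a.$$

Put

$$F(q,r)=\max_{(X,C)\text{ feasible}}H(X|C),\qquad R(q,r)=H(q)-F(q,r).\tag{1}$$

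## 5. Optimal Tag Suppression

### 5.1. Continuity and a General Converse

**Lemma 5.1.** *The function $F$ is continuous. Moreover, let $Y\preceq W$ be random words, with $W$ of length $N$. Put $q=\mathbb E\,\#W/N$ and $r=\mathbb E(\#W-\#Y)/N$. Then*

$$H(W|Y)\leqslant NF(q,r).$$

**Proof.** Let $(X,C)$ be feasible for $(q,r)$, and let $q'$ and $r'$ be within $\varepsilon$ of $q$ and $r$ in $\ell_1$. Couple $X'\sim q'$ with $X$ so that $\Pr(X'\ne X)\leqslant\varepsilon$. Replacing $C$ by $X'$ on a suitable event of probability at most $2\varepsilon$ makes $(X',C)$ feasible for $(q',r')$. Continuity of $F$ follows from the uniform continuity of conditional entropy.

For the inequality, pad $Y$ on the right with infinitely many copies of the letter 1, and place a pointer on its first letter. Read $W$ from left to right. Let $C_t$ be the letter under the pointer just before $W_t$ is read, and advance the pointer when $W_t=C_t$.

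The letter $C_t$ is a function of $(Y,W^{t-1})$. Since $Y\preceq W$, this greedy scan matches all of $Y$. Hence at most $|W|_a-|Y|_a$ positions satisfy $W_t=a\neq C_t$. For an independent uniform time $\tau$, the pair $(W_\tau,C_\tau)$ is therefore feasible, and

$$H(W|Y)=\sum_tH(W_t|Y,W^{t-1})\leqslant\sum_tH(W_t|C_t)\leqslant NH(W_\tau|C_\tau)\leqslant NF(q,r).\qquad\square$$

### 5.2. Critical Suppression and Closed-Form Solution

Categories with $q_a=0$ may be discarded in (1). Indeed, merging such a value of $C$ with another value preserves feasibility and cannot decrease $H(X|C)$.

**Theorem 5.2.** *Let all $q_a$ be positive, and let $0\leqslant r\leqslant q$. Then $R(q,r)>0$ if and only if*

$$\sum_a\left(1-\frac{r_a}{q_a}\right)>1.\tag{2}$$

*In that case there is a unique $\beta\in(0,1]$ for which the numbers*

$$\pi_a=\frac{2(q_a-r_a)}{q_a+\beta+\sqrt{(q_a-\beta)^2+4\beta r_a}}\tag{3}$$

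*sum to one. With $m_a=q_a-\beta\pi_a$, we have $0\leqslant m_a\leqslant q_a$, $r_a=m_a(1-\pi_a)$, and*

$$R(q,r)=\sum_a\left[r_a\ln\frac{m_a}{q_a}+(q_a-r_a)\ln\frac{m_a+\beta}{q_a}\right].\tag{4}$$

**Proof.** We have $R=0$ exactly when some independent pair is feasible. An independent pair with $X\sim q$ is feasible exactly when $\Pr(C=a)\geqslant1-r_a/q_a$ for all $a$. This proves the first claim.

Assume (2). Expression (3) is the smaller root of

$$(q_a-\beta\pi_a)(1-\pi_a)=r_a,$$

and lies in $[0,\min\{1,q_a/\beta\}]$. It is continuous in $\beta$. It is also nonincreasing, because the left-hand side is nonincreasing in $\beta$ for $\pi_a\in[0,1]$. The sum of the roots exceeds one at $\beta=0$, by (2), and is at most one at $\beta=1$. A solution therefore exists.

By (2), at least two of the $\pi_a$ are positive, so at a solution one of them lies in $(0,1)$. By monotonicity, two solutions have the same vector $\pi$. The quadratic equation for that coordinate then gives the same $\beta$.

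Since $\sum_am_a=1-\beta$, the formula

$$K(a|b)=m_a+\beta\,\mathbf 1\{a=b\}\tag{5}$$

defines a channel. Draw $C\sim\pi$ and then $X\sim K(\cdot|C)$. This gives $X\sim q$ and $\Pr(X=a,C\ne a)=m_a(1-\pi_a)=r_a$. The pair is feasible, with conditional entropy

$$F_0=-\sum_a\big[r_a\ln m_a+(q_a-r_a)\ln(m_a+\beta)\big].$$

Any feasible pair has error probabilities $r'_a\leqslant r_a$. Gibbs' inequality gives

$$H(X|C)\leqslant-\mathbb E\ln K(X|C)=-\sum_a\big[r'_a\ln m_a+(q_a-r'_a)\ln(m_a+\beta)\big]\leqslant F_0.\tag{6}$$

All terms are finite, because $m_a=0$ forces $r'_a=r_a=0$. Thus $F=F_0$, which is (4). $\square$

If only the total suppression is prescribed, the optimal strategy is given by water-filling.

**Corollary 5.3.** *Let $0<q_1\leqslant\dots\leqslant q_n$ and $0<\sigma<1-q_n$. Choose $\theta$ so that $m_a=\min\{q_a,\theta\}$ satisfies $\sum_{a<n}m_a=\sigma$. Then*

$$\min_{r:\ \sum r_a=\sigma}R(q,r)=H(q)-H(m_1,\dots,m_{n-1},1-\sigma).$$

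*The minimum is attained at $r_a=m_a(1-\pi_a)$, where $\pi_a=(q_a-m_a)/(1-\sigma-\theta)$.*

**Proof.** By (1), the left-hand side is the minimum of $I(X;C)$ subject to $X\sim q$ and $\Pr(X\ne C)\leqslant\sigma$. Erokhin's formula [8] states that this equals the right-hand side. The channel (5) with $\beta=1-\sigma-\theta$ and input $\pi$ attains it, since $\pi_b>0$ implies $m_b=\theta=m_n$ and $K(b|b)=1-\sigma$. $\square$

### 5.3. Individual Histories

We first count the histories that are compatible with a published word.

**Lemma 5.4.** *Let $0\leqslant d\leqslant c$ be integer vectors with $N=\sum_ac_a\geqslant2$. All words in $\mathcal T_{c-d}$ have the same number $S(c,d)$ of supersequences in $\mathcal T_c$, and*

$$\ln S(c,d)=NF(c/N,d/N)+O(\ln N),$$

*where the constant depends only on $n$.*

**Proof.** Let $k=c-d$ and $y=y_1\cdots y_\ell\in\mathcal T_k$. Greedy matching writes each supersequence of $y$ uniquely as

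$$(v_1y_1)(v_2y_2)\cdots(v_\ell y_\ell)\,v_{\ell+1},$$

where $v_j$ avoids the letter $y_j$ for $j\leqslant\ell$, and the tail $v_{\ell+1}$ is arbitrary. Permuting the bracketed blocks gives a count-preserving bijection onto the supersequences of the corresponding permutation of $y$. Hence $S(c,d)$ is well defined. Lemma 5.1, applied to a uniformly random supersequence of $y$ in $\mathcal T_c$, gives $\ln S\leqslant NF$.

For the reverse bound, define

$$\Phi(x)=\Big(\sum_ax_a\Big)\ln\Big(\sum_ax_a\Big)-\sum_ax_a\ln x_a$$

on nonnegative vectors. This function is homogeneous and concave, hence superadditive. Take an optimal pair in (1), and let $f_b$ be the vector with entries $f_{ba}=N\Pr(C=b,X=a)$. Feasibility gives $f_{bb}\geqslant k_b$. Put $\lambda_b=k_b/f_{bb}$, with $\lambda_b=0$ if $k_b=0$. Then

$$NF=\sum_b\Phi(f_b)\leqslant\sum_b\Phi(\lambda_bf_b)+\Phi\Big(c-\sum_b\lambda_bf_b\Big).$$

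Round $\lambda_bf_b$ down to an integer vector $e_b$, whose $b$-th entry is still $k_b$. Put $e_0=c-\sum_be_b\geqslant0$. Rounding changes the right-hand side by $O(\ln N)$.

For each $b$ with $k_b\geqslant1$, choose a word of $\mathcal T_{e_b}$ that ends in $b$. There are at least $|\mathcal T_{e_b}|/N$ choices. Cut it after each $b$, and use the pieces, in order, as the blocks for the occurrences of $b$ in $y$. Choose the tail in $\mathcal T_{e_0}$.

Distinct choices give distinct supersequences in $\mathcal T_c$. The standard estimate $\ln|\mathcal T_e|=\Phi(e)+O(\ln N)$ completes the proof. $\square$

Call a set $E$ of positions of $w$ *admissible* if no position outside $E$ carries the same letter as the last position of $E$ before it.

**Lemma 5.5.** *Each $y\preceq w$ is spelled by exactly one admissible set. The repeat rule publishes $y$ with probability*

$$\prod_au_a^{\rho_a(y)}(1-u_a)^{|w|_a-|y|_a}.\tag{7}$$

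**Proof.** Suppose that positions $t_1<\dots<t_\ell$ spell $y$, and put $t_{\ell+1}=N+1$. They form an admissible set exactly when each $t_j$ is the last occurrence of $y_j$ before $t_{j+1}$. This describes the greedy embedding from the right, which exists and is unique.

For any set of marks, the last mark and the last published tag at or before a given position have the same category. Thus the published set is admissible. Every mark is published, and the first tag of every published run is marked.

Conversely, let $E$ be admissible. Suppose that all marks lie in $E$ and that they include the first tag of every run of the word spelled by $E$. Then the last mark and the last element of $E$ at or before any position have the same category. By admissibility, exactly $E$ is published.

So $y$ is published exactly when the first tags of its runs are marked and the positions outside its admissible set are not. This gives (7). $\square$

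The probability (7) depends on a compatible history only through its counts. The next proof shows that the sliding rule is dominated, up to a polynomial factor, by a mixture of these probabilities.

**Theorem 5.6 (Minimum leakage).** *For all integer vectors $0\leqslant d\leqslant c$ with $N=\sum_ac_a\geqslant2$,*

$$\ln\frac{|\mathcal T_c|}{S(c,d)}\leqslant L(c,d)\leqslant\ln\frac{|\mathcal T_c|}{S(c,d)}+2\sum_a\ln(c_a+1).$$

*The sliding rule satisfies the upper bound and uses at most $N^2$ advances. The lower bound holds even for $I(W;Y)$ with $W$ uniform on $\mathcal T_c$. Consequently,*

$$L(c,d)=NR(c/N,d/N)+O(\ln N),$$

*where the constant depends only on $n$.*

**Proof.** For uniform $W$, every mechanism has $H(W|Y)\leqslant\ln S(c,d)$. This gives the lower bound. The final estimate follows from the two bounds and Lemma 5.4. It remains to analyze the sliding rule on a fixed $w\in\mathcal T_c$.

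*The counts are exact.* Let $D_a$ be the current number of suppressed tags of category $a$. Suppose that a mark of category $a$ at position $t$ is advanced. Let $t'$ be its new position. If it is erased, let $t'$ be the position of the next mark, or $N+1$ if there is none.

Only the tags in $[t,t')$ can change status. The only tag of category $a$ in this interval is the one at $t$, and all the others were suppressed before the advance. Therefore $D_a$ increases by at most one, and no $D_b$ with $b\neq a$ increases.

Initially $D=0$, and a mark of category $a$ is advanced only when $D_a<d_a$. Hence $D\leqslant d$ throughout. If $D_a<d_a$, some mark of category $a$ survives, since otherwise $D_a=c_a$. Each such mark can be advanced at most $c_a$ times. The rule thus stops after at most $\sum_ac_a^2\leqslant N^2$ advances, with $D=d$.

*No final set of marks is too likely.* Fix a set $B$ of positions, of which $j_a$ have category $a$. Suppose that $B$ is the final set. The survivors of category $a$ are the last $j_a$ marks in its random order, and only the first of them can have moved.

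If $j_a\geqslant1$, the initial positions of the last $j_a-1$ marks in the order must therefore lie in $B$. This event depends only on the order for category $a$. Its probability is

$$\frac{j_a}{\binom{c_a}{j_a-1}}=\frac{c_a-j_a+1}{\binom{c_a}{j_a}}\leqslant\frac{c_a+1}{\binom{c_a}{j_a}}=(c_a+1)^2\int_0^1u^{j_a}(1-u)^{c_a-j_a}\,du.$$

For $j_a=0$, the last expression is at least one. The orders are independent, so with $\Gamma=\prod_a(c_a+1)^2$,

$$\Pr(\text{the final set is }B)\leqslant\Gamma\int_{[0,1]^n}\prod_au_a^{j_a}(1-u_a)^{c_a-j_a}\,du.$$

*The leakage is small.* The integrand is the probability that the repeat rule marks exactly $B$. Sum over the sets $B$ that publish a given $y\in\mathcal T_{c-d}$. Lemma 5.5 yields

$$M(y|w)\leqslant\Gamma g(y),\qquad g(y)=\int_{[0,1]^n}\prod_au_a^{\rho_a(y)}(1-u_a)^{d_a}\,du.$$

The function $g$ does not depend on $w$. Since the probabilities (7) sum to one, every $w\in\mathcal T_c$ satisfies

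$$\sum_{y\in\mathcal T_{c-d},\ y\preceq w}g(y)\leqslant1.$$

Summing over $w$ counts each $y$ exactly $S(c,d)$ times. Therefore

$$\sum_y\max_wM(y|w)\leqslant\Gamma\sum_{y\in\mathcal T_{c-d}}g(y)\leqslant\Gamma\,\frac{|\mathcal T_c|}{S(c,d)}.\qquad\square$$

### 5.4. Stationary Sources

Assume (2), and let $m$, $\pi$ and $\beta$ be as in Theorem 5.2. For a word $y$, define

$$\nu(y)=\sum_U\Big(\prod_{j\in U}(-m_{y_j})\Big)P(y\setminus U).\tag{8}$$

Here $U$ ranges over the subsets of the positions at which the runs of $y$ begin, and $y\setminus U$ is $y$ with those positions removed. For the empty word, both $P$ and $\nu$ equal one.

**Theorem 5.7.** *Consider a stationary ergodic source with positive marginal $q$, and let $0\leqslant r\leqslant q$. Then*

$$R(q,r)-\big(H(q)-\bar H\big)\leqslant\mathcal R_P(r)\leqslant R(q,r).\tag{9}$$

*If (2) holds, the lower bound is an equality if and only if $\nu(y)\geqslant0$ for every word $y$.*

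**Proof.** *The bounds.* The lower bound equals $\bar H-F(q,r)$. It follows from Lemma 5.1 and $H(W)\geqslant N\bar H$.

For the upper bound, run the sliding rule with $c=\#W$ and $d_a=\min\{c_a,\lfloor Nr_a\rfloor\}$. By the ergodic theorem, this implements $r$. Theorem 5.6 and the continuity of $R$ give

$$I(W;Y)\leqslant H(\#W)+I(W;Y|\#W)\leqslant NR(q,r)+o(N).$$

*An inversion identity.* We claim that, for every word $w$,

$$P(w)=\sum_{y\preceq w}\nu(y)\,m^{\#w-\#y}.\tag{10}$$

Take noncommuting variables $\xi_1,\dots,\xi_n$, and define the ordered product

$$\langle y\rangle=\prod_j\big(\xi_{y_j}-m_{y_j}\mathbf 1\{j\text{ begins a run of }y\}\big).$$

The linear map that sends each monomial $\xi_{w_1}\cdots\xi_{w_N}$ to $P(w)$ sends $\langle y\rangle$ to $\nu(y)$. Let $\operatorname{last}(y)$ be the last letter of $y$, taken to differ from every category when $y$ is empty. Then

$$\langle y\rangle\,\xi_a=\langle ya\rangle+m_a\mathbf 1\{a\ne\operatorname{last}(y)\}\langle y\rangle.\tag{11}$$

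Expanding $\xi_{w_1}\cdots\xi_{w_N}$ by (11) produces one term for each admissible set. Lemma 5.5 now gives (10). Note that (10) determines $\nu$ uniquely, by induction on length.

Summing (11) over $a$ and using $\sum_aP(xa)=P(x)$, we also obtain

$$\nu(y)=\sum_a\nu(ya)+\nu(y)\sum_{a\ne\operatorname{last}(y)}m_a.\tag{12}$$

*Sufficiency.* Suppose that $\nu\geqslant0$. We generate the history and the published word together, one tag at a time. When the word published so far is $y$, the next step is one of the following:

- generate $a\neq\operatorname{last}(y)$ and suppress it, with probability $m_a$;
- generate $a$ and publish it, with probability $\nu(ya)/\nu(y)$.

By (12), these probabilities sum to one. Words with $\nu(y)=0$ are never reached. By Lemma 5.5, after $N$ steps

$$\Pr(W=w,Y=y)=\nu(y)\,m^{\#w-\#y}\,\mathbf 1\{y\preceq w\}.\tag{13}$$

By (10), $W$ has distribution $P$, so (13) defines a mechanism for our source. Given $Y$ and $\#W$, the history is uniform over the compatible words. With $D=\#W-\#Y$, it follows that

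$$H(W|Y)\geqslant\mathbb E\ln S(\#W,D).\tag{14}$$

We check that this mechanism implements $r$. Let $N_a$ count the steps that begin with $\operatorname{last}(y)=a$. Each of these publishes some tag with conditional probability $m_a+\beta$, and the number of such publications differs from $|Y|_a$ by at most one. Each of the other steps suppresses an $a$ with conditional probability $m_a$. The law of large numbers for bounded martingale differences gives, in probability,

$$|Y|_a=(m_a+\beta)N_a+o(N),\qquad D_a=m_a(N-N_a)+o(N).$$

Adding these gives $|W|_a=m_aN+\beta N_a+o(N)$. Since $|W|_a/N\to q_a$, we obtain $N_a/N\to\pi_a$, and hence $D_a/N\to m_a(1-\pi_a)=r_a$.

Now (14), Lemma 5.4 and continuity give $H(W|Y)\geqslant NF(q,r)-o(N)$. As $H(W)/N\to\bar H$, the lower bound is attained.

*Necessity.* Suppose that the lower bound is an equality. Along some sequence $N\to\infty$, there are then mechanisms with

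$$\mathbb E(\#W-\#Y)/N\to r,\qquad H(W|Y)\geqslant NF(q,r)-o(N).$$

Fix $\ell$, run the scan of Lemma 5.1, and choose $\tau$ independently and uniformly in $\{1,\dots,N-\ell+1\}$. Let $V=W_\tau\cdots W_{\tau+\ell-1}$. Let $Z$ be the $\ell$ letters of the padded word $Y$ that start at the pointer just before step $\tau$. By stationarity, $V$ has distribution $P$. The letter $C'_i$ under the pointer when $V_i$ is read is a fixed function of $(Z,V^{i-1})$.

Since conditioning reduces entropy,

$$H(V_i|Z,V^{i-1})\geqslant\frac{1}{N-\ell+1}\sum_{t=i}^{N-\ell+i}H(W_t|Y,W^{t-1})\geqslant\frac{H(W|Y)-\ell\ln n}{N-\ell+1}.$$

Also, $\Pr(V_i=a,\,C'_i\ne a)\leqslant\mathbb E(|W|_a-|Y|_a)/(N-\ell+1)$.

Pass to a subsequence along which the distribution of $(Z,V)$ converges. In the limit each pair $(V_i,C'_i)$ is feasible. Gibbs' inequality and (6) give

$$F(q,r)\leqslant H(V_i|Z,V^{i-1})\leqslant-\mathbb E\ln K(V_i|C'_i)\leqslant F(q,r).$$

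Equality forces the conditional distribution of $V_i$ given $(Z,V^{i-1})$ to be $K(\cdot|C_i')$.

Let $w$ have length at most $\ell$, and let $z$ be a possible value of $Z$. If $z^j$ is the longest prefix of $z$ with $z^j\preceq w$, then

$$\Pr(V\text{ begins with }w\mid Z=z)=m^{\#w-\#z^j}\prod_{i\leqslant j}(m_{z_i}+\beta).$$

We expand the product by the telescoping identity

$$\prod_{i\leqslant j}(m_{z_i}+\beta)=\prod_{i\leqslant j}m_{z_i}+\sum_{s=1}^j\beta\prod_{i<s}(m_{z_i}+\beta)\prod_{s<i\leqslant j}m_{z_i}.$$

The conditional probability becomes $\sum_{y\preceq w}\nu_z(y)m^{\#w-\#y}$. Here $\nu_z$ equals one on the empty word, equals $\beta\prod_{i<s}(m_{z_i}+\beta)$ on $z^s$ for $1\leqslant s\leqslant\ell$, and vanishes elsewhere.

Averaging over $Z$ gives a nonnegative solution of (10) for all words of length at most $\ell$. By uniqueness, this solution is $\nu$. Since $\ell$ was arbitrary, $\nu\geqslant0$. $\square$

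**Corollary 5.8 (Memoryless sources).** *For independent tags with positive distribution $q$, and every $0\leqslant r\leqslant q$, we have $\mathcal R_P(r)=R(q,r)$. Under (2), the repeat rule with $u_a=1-m_a/q_a$ attains this rate. Otherwise, an online rule that knows $N$ attains it.*

**Proof.** The two bounds in (9) coincide. Under (2),

$$\nu(y)=q^{\#y}\prod_a(1-m_a/q_a)^{\rho_a(y)}\geqslant0.$$

Dividing (13) by $q^{\#w}$ gives (7), so the optimal mechanism constructed above is the repeat rule.

If (2) fails, choose disjoint time intervals of lengths $\lfloor(1-r_a/q_a)N\rfloor$. Publish exactly the tags of category $a$ in the $a$-th interval, and nothing elsewhere. This implements $r$. The output is determined by $n$ counts, so it leaks at most $n\ln(N+1)$ nats. $\square$

### 5.5. Low-Suppression Case

We now verify the criterion for two classes of sources with memory. The first models a user whose interests drift among hidden states.

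**Proposition 5.9.** *Consider a stationary ergodic source with positive marginal. In each of the following cases,*

$$\mathcal R_P(r)=R(q,r)-H(q)+\bar H.$$

i. *The source is a finite hidden Markov source, (2) holds, and $m_a\leqslant A_a(s,s)$ for all $a$ and $s$. Here $A_a(s,s')$ is the probability, in state $s$, of emitting $a$ and moving to $s'$.*

ii. *The source is a Markov chain whose transition probabilities are all at least $\varepsilon>0$, and $\sigma=\sum_ar_a\leqslant\varepsilon^3/6$.*

**Proof.** In case (i), $P(w)=\alpha A_{w_1}\cdots A_{w_N}\mathbf 1$, where $\alpha$ is the initial distribution. The value $\nu(y)$ is the same product for $y$, with $A_a-m_aI$ in place of $A_a$ at the beginning of each run. All these matrices are nonnegative.

In case (ii), $\varepsilon\leqslant1/2$ and $\varepsilon\leqslant q_a\leqslant1-\varepsilon$. Each term in (2) exceeds $1/2$, so (2) holds. Feasibility gives $\pi_b\geqslant q_b-r_b$, whence $1-\pi_a\geqslant1-q_a-\sigma$. Therefore

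$$m_a=\frac{r_a}{1-\pi_a}\leqslant\frac{\sigma}{\varepsilon-\sigma}\leqslant\frac{\varepsilon^2}5.$$

Let $Q$ be the transition matrix and $\mathbf e_a$ the $a$-th unit vector. Then $\nu(y)$ is the sum of the entries of a row vector $v$, which starts at $q$ and is updated at each letter $a$ of $y$ by

$$v\mapsto(vQ)_a\,\mathbf e_a-m_a\mathbf 1\{\text{a run begins}\}\,v.\tag{15}$$

We claim that $v=\gamma(\mu-z)$ at every stage, with $\gamma>0$, $\mu$ a probability vector and $\|z\|_1\leqslant\varepsilon/2$. This holds initially. If it holds at some stage, then $(vQ)_a\geqslant\gamma\varepsilon/2$ and $\|v\|_1\leqslant5\gamma/4$. The next vector is thus $(vQ)_a(\mathbf e_a-z')$, with

$$\|z'\|_1\leqslant\frac{5m_a}{2\varepsilon}\leqslant\frac\varepsilon2.$$

The claim follows, and it implies $\nu(y)>0$. $\square$

For the simplest chain, the criterion can be decided completely.

**Proposition 5.10.** *Consider the stationary binary chain that changes category with probability $p\in(0,1)$. Let $r=(\sigma/2,\sigma/2)$, with $0<\sigma<1/2$. Then $\mathcal R_P(r)=h(p)-h(\sigma)$ if and only if $\sigma\leqslant\sigma_p$, where*

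$$\sigma_p=\begin{cases}\frac12\left(1-p-\sqrt{1-2p}\right),&p<1/2,\\[2pt] 1-p,&p\geqslant1/2.\end{cases}$$

**Proof.** Here $m=(\sigma,\sigma)$, $F=h(\sigma)$ and $\bar H=h(p)$. Put $\bar p=1-p$. Write the vector in (15) as $\gamma(1,-t)$, with the first coordinate belonging to the last letter read. Then $\nu=\gamma(1-t)$, and the updates are

$$\text{repetition: }(\gamma,t)\mapsto\big(\gamma(\bar p-pt),\,0\big),\qquad\text{change: }(\gamma,t)\mapsto\big(\gamma\,\psi(t),\,\sigma/\psi(t)\big),$$

where $\psi(t)=p-(\bar p-\sigma)t$. Initially $(\gamma,t)=(1/2,-1)$, and the first letter acts as a change.

Suppose that $\sigma\leqslant\sigma_p$. Then $\sigma\leqslant\bar p$, so $\psi$ is nonincreasing. It suffices to find $t^*$ with

$$0<t^*\leqslant\min\{1,\bar p/p\},\qquad t^*\psi(t^*)\geqslant\sigma.$$

Indeed, both updates then preserve the region $\gamma\geqslant0$, $t\leqslant t^*$, on which $\nu\geqslant0$.

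- For $p\geqslant1/2$, take $t^*=\bar p/p$. Then $t^*\psi(t^*)=\bar p-(\bar p-\sigma)(t^*)^2\geqslant\sigma$.
- For $p<1/2$, take $t^*=2\sigma/p$. It is at most one because $\sigma_p\leqslant p/2$. The remaining condition is $4\sigma(\bar p-\sigma)\leqslant p^2$. It holds because $\sigma_p$ is the smaller root of the corresponding equation.

Conversely, if $p\geqslant1/2$ and $\sigma>1-p$, then $h(p)-h(\sigma)<0$, so equality is impossible.

Finally, let $p<1/2$ and suppose that $\nu\geqslant0$. Along an alternating word, nonnegativity gives $\gamma_{j+1}\geqslant\sigma\gamma_j>0$. Hence $\psi(t_j)>0$ for all $j$, and $t_j\in(0,1]$ for $j\geqslant1$. The map $\sigma/\psi$ is increasing where $\psi>0$, and $t_0=-1<t_1$. So $t_j$ increases to a limit $t\in(0,1]$, which satisfies

$$p=\sigma/t+(\bar p-\sigma)t.$$

The inequality of arithmetic and geometric means gives $4\sigma(\bar p-\sigma)\leqslant p^2$. Thus either $\sigma\leqslant\sigma_p$ or $\sigma>\bar p/2$. In the second case, $\sigma/t+(\bar p-\sigma)t$ is decreasing on $(0,1]$. It is then at least $\bar p>p$, a contradiction. $\square$

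For memoryless sources with a total budget, Corollaries 5.3 and 5.8 show that deletions and substitutions have the same rate-distortion function. Memory breaks this equivalence. For $p<1/2$, Gray [11] showed that the Hamming function equals $h(p)-h(\sigma)$ up to $\sigma=\sigma_p/(1-p)$. Between $\sigma_p$ and that value, symmetric suppression leaks strictly more.

## 6. Numerical Results

We take the profile $q=(0.1,0.2,0.7)$ of [1], whose entropy is about $0.802$ nats. The first three rows below use the entropy-maximizing strategies of [1]. The last uses Corollary 5.3. Values are rounded.

| $\sigma$ | $r$ | $\beta$ | $m$ | $R(q,r)$ |
|---|---|---|---|---|
| 0.1 | (0, 0, 0.1) | 0.750 | (0, 0, 0.250) | 0.577 |
| 0.5 | (0, 0, 0.5) | 0.375 | (0, 0, 0.625) | 0.273 |
| 0.7 | (0, 0.1, 0.6) | 0.175 | (0, 0.145, 0.680) | 0.073 |
| 0.1 | (0.047, 0.041, 0.012) | 0.850 | (0.05, 0.05, 0.05) | 0.407 |

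In the second row, the optimal online rule suppresses a tag of category 3 with probability $0.625/0.7\simeq0.893$, unless the last published tag was also of category 3.

The third row is the critical suppression of [1], at which the apparent profile is uniform. For independent tags, every mechanism implementing this strategy still leaks at least about $0.073$ nats per tag.

The first and last rows spend the same budget. Flattening the profile removes the most frequent category, whereas minimizing leakage removes mostly the rare ones. Formula (4) gives the cost of any compromise between these goals.

## 7. Concluding Remarks

The analysis of [1] tells a user how many tags to withhold in each category. For any such choice, we have determined the least information that the remaining tags reveal about her history, up to a logarithmic term, and given a mechanism that attains it. For memoryless sources of known distribution, the optimal rate is attainable online. For stationary ergodic sources with $R(q,r)>0$, memory reduces that rate by the full redundancy exactly when the transform (8) is nonnegative.

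Three limitations remain. First, the attacker must not be able to locate the gaps, so online use requires that publication times not reveal them. Second, the histogram itself carries only $O(\ln N)$ nats, which is within our error term, so its protection must come from the choice of $r$. Third, when (8) takes a negative value, we prove that the lower bound in (9) is strict but do not determine the optimal rate.
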